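\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\m}{{\mathcal M}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Lap}{{\mathcal L}}
\newcommand{\Class}{{\mathfrak M}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tn}{tn}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[thm]
\newtheorem{lemma}{Lemma}[section]

\title{The Exact Threshold for Gaussian Differential Privacy\\ on Riemannian Manifolds}
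\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which privacy guarantees can be obtained by perturbing a summary that takes values in a Riemannian manifold with Ricci curvature bounded below. For sensitivity $\Delta$ and $K>0$, we show that $\mu$-Gaussian Differential Privacy (GDP) is achievable with uniformly bounded error on all complete $d$-manifolds with $\Ric\ge -K$ if and only if $\mu$ exceeds an explicit threshold $\mu^*(d,K,\Delta)$. The threshold is exact in every dimension $d\ge2$. More generally, we identify the whole limiting privacy profile: it is that of the harmonic measures of two points at distance $\Delta$ in hyperbolic space. A single mechanism, Brownian motion stopped after a fixed delay plus an exponential time, approaches this profile uniformly over the class. Its privacy budget has a closed form, which comes from a new gradient estimate for the heat equation. The same mechanism attains the exact worst-case minimax error as $d\to\infty$, for either sign of the curvature bound. Finally, an individual manifold admits GDP with bounded error at every budget if and only if it has Yu's property~A.
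\end{abstract}

\section{Introduction}
\label{sec_intro}

Directions, shapes and covariance matrices are naturally modelled as points of a Riemannian manifold, and so are their statistical summaries. The basic way to publish such a summary under Differential Privacy (DP) \citep{dwork2006} is to replace it by a random point nearby. Gaussian Differential Privacy \citep{dong2022} measures the resulting protection by one number, the budget $\mu$. In Euclidean space any budget can be met by adding enough noise: for a summary of sensitivity $\Delta$, Gaussian noise gives $\mu$-GDP with error about $\sqrt d\,\Delta/\mu$.

On a curved space, more noise need not give more privacy. Under negative curvature, the direction in which the output has travelled carries information about its starting point, however far it has gone. We show that this effect limits every mechanism that perturbs the summary, and we compute the limit exactly.

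\paragraph{Related Work}
\citet{reimherr2021} introduced the Laplace mechanism on manifolds. \citet{jiang2023} extended GDP to manifolds and used the Bishop--Gromov theorem to show that, under a lower Ricci bound, the Riemannian Gaussian distribution is $\mu$-GDP for some $\mu$. They evaluate $\mu$ from an analytic formula in dimension one and by Monte Carlo in constant curvature. They leave utility guarantees open and suggest the heat kernel as an alternative. \citet{chang2026} took up this suggestion for R\'enyi DP. They observed that their bound for Brownian motion does not tend to zero with time when the Ricci bound is negative, and they introduced a Langevin mechanism on Hadamard manifolds to avoid this. Exponential-wrapped noise is another option on Hadamard manifolds; see \citet{jiang2026}. For pure DP on general metric spaces, \citet{kleinberg2010} and \citet{boedihardjo2024} relate accuracy to compactness and to metric entropy.

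The closest analytic result is the reverse isoperimetric inequality of \citet{bgl2015}. In the language of privacy, it says that the heat kernel at time $t$ is $\mu$-GDP with $\mu^2=K\Delta^2/(1-e^{-2Kt})$ when $\Ric\ge-K$, so every $\mu>\Delta\sqrt K$ is achievable. For total variation alone, \citet{kuwada2013} give a sharp comparison with constant curvature. Our gradient estimate belongs to the tradition of \citet{yau1975}, \citet{liyau1986} and \citet{liwang2002}. Comparing a gradient with that of a one-dimensional model at the same function value is an idea of \citet{kroger1992}; see also \citet{bakryqian2000} and \citet{andrews2019}. On hyperbolic space itself, the stationary form of our estimate is the Schwarz lemma of \citet{burgeth1992}. Our lower bounds average over a compact quotient, as in the argument that box spaces of nonamenable groups fail property~A \citep[Chapter~11]{roe2003}.

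\paragraph{Motivations}
A data curator is given a budget and must meet it, so a guarantee for \emph{some} $\mu$ is not enough. The curator needs to know which budgets can be met on a general manifold, by which mechanism, and at what error. Bounds for particular mechanisms do not settle this. They leave open whether the floor seen for Brownian motion could be removed by a better mechanism and, if it cannot, where the true floor lies.

\paragraph{Main Contributions}
Let $\Phi$ be the standard normal distribution function, and let $\Psi$ be the distribution function with density proportional to $\sech^{d-1}$. For $K>0$, our main result (Theorem~\ref{thm_threshold}) is that $\mu$-GDP is achievable with uniformly bounded error on all complete $d$-manifolds with $\Ric\ge-K$ if and only if
\begin{equation}\label{eq_mustar}
\mu>\mu^*:=2\,\Phi^{-1}\!\left(\Psi\!\left(\frac{\Delta}{2}\sqrt{\frac{K}{d-1}}\right)\right).
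\end{equation}
We obtain the corresponding threshold for $(\varepsilon,\delta)$-DP at every $\varepsilon$, including pure DP (Theorem~\ref{thm_profile}). The upper bounds all come from one mechanism with a closed-form calibration (Theorems~\ref{thm_gradient} and~\ref{thm_utility}). The lower bounds hold for arbitrary Markov kernels, with no symmetry or smoothness assumption. We then show that, as $d\to\infty$ with $\mu>\Delta\sqrt K$ fixed, the worst-case minimax error is asymptotic to $\sqrt{d/K}\,\artanh(\Delta\sqrt K/\mu)$, and we give the analogous formulas for $K\le0$ (Theorem~\ref{thm_minimax}). Lastly, we characterize the individual manifolds that have no threshold (Theorem~\ref{thm_individual}).

\section{Notation and Background}
\label{sec_background}

We first list the geometric facts that we use, and then fix the privacy model.

\subsection{Riemannian Geometry}

Throughout, $d\ge2$ and $K\in\R$, and we write
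\[
m=d-1,\qquad \kappa=K/m,\qquad K_+=\max(K,0).
\]
Let $\Class(d,K)$ be the class of complete connected $d$-dimensional Riemannian manifolds without boundary that satisfy $\Ric\ge-K$. Its \textbf{model space} is the simply connected space of constant curvature $-\kappa$. This is a hyperbolic space for $K>0$, Euclidean space for $K=0$ and a sphere for $K<0$. In these three cases we put, respectively,
\[
\tn_K(r)=\frac{\tanh(\sqrt K r)}{\sqrt K},\qquad \tn_0(r)=r,\qquad \tn_K(r)=\frac{\tan(\sqrt{-K}r)}{\sqrt{-K}}.
\]
We write $\dist$ for the Riemannian distance, $\inj\m$ for the injectivity radius and $\Lap$ for the Laplace--Beltrami operator. Brownian motion $(B_s)$ has generator $\Lap$ and semigroup $H_s=e^{s\Lap}$. We use the following standard facts, in which $\m\in\Class(d,K)$.

\begin{enumerate}
\item[(F1)] We have $H_s1=1$. If $g$ is bounded and Borel, then $H_sg$ is a smooth solution of the heat equation for $s>0$, and $|\nabla H_sg|$ is bounded on $[s_0,\infty)\times\m$ for each $s_0>0$ \citep[Theorem~4.7.2]{bgl2014}.
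\item[(F2)] There is a smooth proper function $\zeta:\m\to[0,\infty)$ for which $|\nabla\zeta|$ and $|\Lap\zeta|$ are bounded \citep[Chapter~I, Theorem~4.2]{schoenyau1994}.
\item[(F3)] Let $r=\dist(x,\cdot)$, $B_0=x$ and $r_s=r(B_s)$. Then $dr_s=\sqrt2\,d\beta_s+\Lap r(B_s)\,ds-d\ell_s$, where $\beta$ is a standard real Brownian motion and $\ell$ is nondecreasing. The time spent in the cut locus is zero \citep{kendall1987}. Away from $x$ and its cut locus, Laplacian comparison gives $r\Lap r\le m\,G(\kappa r^2)$, where
\[
G(z)=\sqrt z\coth\sqrt z=1+2\sum_{n\ge1}\frac{z}{z+n^2\pi^2},\qquad z>-\pi^2 .
\]
\item[(F4)] If $\kappa\ge0$, there are closed $d$-manifolds of constant curvature $-\kappa$ with arbitrarily large injectivity radius. For $\kappa=0$ take large tori. For $\kappa>0$ a closed hyperbolic manifold exists by \citet{borel1963}. Its fundamental group is residually finite by Malcev's theorem, so a suitable finite normal cover has no short closed geodesics.
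\end{enumerate}

\subsection{Differential Privacy}

Fix $\Delta>0$. A summary $f$ with values in $\m$ has sensitivity $\Delta$ if $\dist(f(\DD),f(\DD'))\le\Delta$ for all adjacent datasets $\DD,\DD'$. A \textbf{mechanism} is a Markov kernel $P=(P_x)_{x\in\m}$ on $\m$, and it releases $Y\sim P_{f(\DD)}$. Like the Riemannian Laplace and Gaussian mechanisms, it sees the data only through the summary, and it must protect every summary of sensitivity $\Delta$. Any two points at distance at most $\Delta$ are the values of some such summary on adjacent datasets. The requirement is therefore the following.

\begin{definition}[\citealp{dong2022,jiang2023}]
A mechanism $P$ is $(\varepsilon,\delta)$-DP if
\begin{equation}\label{eq_dp}
P_{x'}(A)\le e^\varepsilon P_x(A)+\delta\quad\text{for all Borel sets }A
\end{equation}
whenever $\dist(x,x')\le\Delta$. It is $\varepsilon$-DP if this holds with $\delta=0$. It is \textbf{$\mu$-GDP} if it is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for every $\varepsilon\ge0$, where
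\begin{equation}\label{eq_deltamu}
\delta_\mu(\varepsilon)=\sup_{z\in\R}\big[\Phi(z+\mu)-e^\varepsilon\Phi(z)\big]
=\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big).
\end{equation}
\end{definition}

A \textbf{test} is a Borel function $g:\m\to[0,1]$, and $P_xg$ denotes its integral. Integrating over level sets extends \eqref{eq_dp} from sets to tests. By group privacy \citep{dong2022}, a $\mu$-GDP mechanism satisfies \eqref{eq_dp} with $\delta=\delta_{n\mu}(\varepsilon)$ whenever $\dist(x,x')\le n\Delta$, for each integer $n\ge1$.

\begin{definition}
The \textbf{error} of a mechanism, the \textbf{minimax error} of a manifold and the \textbf{worst-case minimax error} of a class are
\[
\err(P)=\sup_{x\in\m}\E_{Y\sim P_x}\dist(x,Y),\qquad
R(\m,\mu)=\inf_{P\text{ is }\mu\text{-GDP}}\err(P),\qquad
R_d(K,\mu)=\sup_{\m\in\Class(d,K)}R(\m,\mu).
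\]
\end{definition}

In the definition of $R_d(K,\mu)$, the mechanism may be designed with full knowledge of the manifold.

\section{Gaussian Differential Privacy by Delayed Brownian Motion}
\label{sec_mechanism}

The comparison distribution suited to dimension $d$ is a power of the hyperbolic secant. Let $Z$ have distribution function
\[
\Psi(z)=\frac{\Gamma(\frac{m+1}2)}{\sqrt\pi\,\Gamma(\frac m2)}\int_{-\infty}^z\sech^m(s)\,ds .
\]
Let $\theta_1$ be the first coordinate of a uniform unit vector in $\R^d$. Its density is proportional to $(1-x^2)^{(m-2)/2}$, so
\begin{equation}\label{eq_theta}
\Psi(z)=\Pr(\theta_1\le\tanh z).
\end{equation}
In particular, $\sqrt m\,Z$ converges in law to $N(0,1)$ as $d\to\infty$. For $b>0$, the privacy profile of the pair $(Z,Z+b)$ is
\[
\delta^{b}(\varepsilon)=\sup_{z\in\R}\big[\Psi(z+b)-e^\varepsilon\Psi(z)\big].
\]

\begin{definition}
The \textbf{delayed Brownian mechanism} with delay $t>0$ and rate $\lambda>0$ starts Brownian motion at its input and releases $B_T$. Here $T-t$ is exponential with rate $\lambda$ and is independent of the motion. Equivalently,
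\[
P_xg=\int_0^\infty\lambda e^{-\lambda s}H_{t+s}g(x)\,ds .
\]
\end{definition}

This mechanism involves no normalizing constant and no reference point. The next theorem bounds its entire trade-off function.

\begin{thm}[Gradient Estimate]\label{thm_gradient}
Let $\m\in\Class(d,K)$ and $t,\lambda>0$. Put
\[
a=K+\frac{2\lambda}{m},\qquad L=\sqrt{\frac{a}{m\,(1-e^{-2at})}},
\]
with $L=(2mt)^{-1/2}$ if $a=0$. For every test $g$ and all $x,x'\in\m$, the delayed Brownian mechanism satisfies
\begin{equation}\label{eq_gradient}
P_{x'}g\le\Psi\big(\Psi^{-1}(P_xg)+L\dist(x,x')\big).
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{proof_gradient}.
\end{proof}

The two parts of the stopping time have different roles. The delay smooths the test. The exponential time forces $u(t,x)=P_xg$ to satisfy $-\lambda(1-u)\le\partial_tu\le\lambda u$. These one-sided bounds are what we need in order to use the dimension term in Bochner's formula, which dimension-free estimates discard. For $K>0$, letting $t\to\infty$ and $\lambda\to0$ gives $L\to\sqrt\kappa$. Section~\ref{sec_optimal} shows that both this constant and the function $\Psi$ are optimal.

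\begin{coro}[Privacy Budget]\label{coro_privacy}
With $b=L\Delta$, the delayed Brownian mechanism is simultaneously
\begin{enumerate}
\item[(i)] $(\varepsilon,\delta^b(\varepsilon))$-DP for every $\varepsilon\ge0$;
\item[(ii)] $\varepsilon$-DP with $\varepsilon=mb$;
\item[(iii)] $\mu$-GDP with $\mu=2\Phi^{-1}(\Psi(b/2))\le\sqrt m\,b$.
\end{enumerate}
\end{coro}
\begin{proof}
See Appendix~\ref{proof_privacy}.
\end{proof}

These formulas can be inverted. Algorithm~\ref{alg_main} starts from the desired budget, and its calibration uses only the dimension and the Ricci bound.

\begin{algorithm}[htbp]
\caption{Delayed Brownian Mechanism with a Prescribed Budget}
\label{alg_main}
\textbf{Input:} summary $f(\DD)\in\m$ with $\m\in\Class(d,K)$, sensitivity $\Delta$, budget $\mu$\\
\textbf{Output:} a private summary $Y\in\m$
\begin{algorithmic}[1]
\STATE Set $b=2\Psi^{-1}(\Phi(\mu/2))$.
\STATE Set $\gamma=mb^2/\Delta^2-K$. If $\gamma\le0$, stop without output.
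\STATE Set $\lambda=m\gamma/(2+\sqrt m)$ and $a=K+2\lambda/m$.
\STATE Set $t=-\frac1{2a}\log\big(1-\frac{a}{K+\gamma}\big)$, or $t=\frac1{2(K+\gamma)}$ if $a=0$.
\STATE Draw $T=t+\mathrm{Exp}(\lambda)$ and run Brownian motion from $f(\DD)$ until time $T$.
\STATE \textbf{Return}: $Y=B_T$.
\end{algorithmic}
\end{algorithm}

The condition $\gamma>0$ always holds if $K\le0$. If $K>0$, it is equivalent to $\mu>\mu^*$, with $\mu^*$ as in \eqref{eq_mustar}.

\begin{thm}[Utility]\label{thm_utility}
On every $\m\in\Class(d,K)$, the delayed Brownian mechanism satisfies
\begin{equation}\label{eq_utility}
\err(P)\le\sqrt{2d\,(t+1/\lambda)}+\sqrt{mK_+}\,(t+1/\lambda).
\end{equation}
If $\gamma>0$, Algorithm~\ref{alg_main} has $L\Delta=b$ and is $\mu$-GDP. If also $K\ge0$, its error is at most
\begin{equation}\label{eq_utility2}
\Big(1+\frac2{\sqrt m}\Big)\sqrt{\frac d\gamma}+\Big(1+\frac2{\sqrt m}\Big)^2\frac{\sqrt{mK}}{2\gamma},
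\qquad\text{and}\qquad \gamma\ge\frac{\mu^2}{\Delta^2}-K .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{proof_utility}.
\end{proof}

\section{Optimality}
\label{sec_optimal}

We now compare Algorithm~\ref{alg_main} with arbitrary mechanisms, first in the budgets it can meet and then in its error.

\subsection{The Privacy Threshold}

Algorithm~\ref{alg_main} stops without output exactly when the task is impossible on the class $\Class(d,K)$.

\begin{thm}[Exact Threshold for GDP]\label{thm_threshold}
Let $d\ge2$ and $K>0$, and put $b^*=\Delta\sqrt\kappa$ and $\mu^*=2\Phi^{-1}(\Psi(b^*/2))$. Then
\[
R_d(K,\mu)<\infty\quad\text{if and only if}\quad\mu>\mu^* .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{proof_threshold}.
\end{proof}

The same phenomenon governs the whole privacy profile. Below the threshold, the error is at least of the order of the injectivity radius, which can be arbitrarily large by (F4).

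\begin{thm}[Exact Threshold for the Privacy Profile]\label{thm_profile}
Let $K>0$, $b^*=\Delta\sqrt\kappa$ and $\varepsilon,\delta\ge0$.
\begin{enumerate}
\item[(i)] Suppose that $\delta>\delta^{b^*}(\varepsilon)$ or that $\varepsilon>mb^*$. Then one choice of $t$ and $\lambda$ makes the delayed Brownian mechanism $(\varepsilon,\delta)$-DP, with uniformly bounded error, on all $\m\in\Class(d,K)$.
\item[(ii)] Suppose that $\delta<\delta^{b^*}(\varepsilon)$. Then every $(\varepsilon,\delta)$-DP mechanism on a closed $d$-manifold $\m$ of constant curvature $-\kappa$ has
\[
\err(P)\ge\big(\delta^{b^*}(\varepsilon)-\delta\big)\,(\inj\m-\Delta).
\]
\end{enumerate}
In particular, the threshold for pure DP is $\varepsilon^*=mb^*=\Delta\sqrt{(d-1)K}$.
\end{thm}
\begin{proof}
See Appendix~\ref{proof_threshold}.
\end{proof}

The limiting pair $(Z,Z+b^*)$ has a geometric meaning. In the model space, a point at signed distance $s$ from the boundary of a half-space gives harmonic measure $\Psi(\sqrt\kappa s)$ to the ideal boundary of that half-space. Thus the best guarantee that a Ricci bound can support is the one obtained in hyperbolic space by revealing only the limit point of Brownian motion at infinity.

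Now let $d\to\infty$ with $K$ fixed. After rescaling by $\sqrt m$, the limiting pair converges to $N(0,1)$ and $N(\Delta\sqrt K,1)$, and $\mu^*\to\Delta\sqrt K$. So in high dimension the optimal privacy profile under a Ricci bound is itself Gaussian. This gives a geometric reason for working with GDP on manifolds.

\subsection{The Minimax Error}

\begin{thm}[Exact Error in High Dimension]\label{thm_minimax}
Fix $K\in\R$, $\Delta>0$ and $\mu>\Delta\sqrt{K_+}$. Then
\[
\lim_{d\to\infty}\frac{R_d(K,\mu)}{\sqrt d}=\varrho^*:=
\begin{cases}
K^{-1/2}\artanh\big(\Delta\sqrt K/\mu\big), & K>0,\\[2pt]
\Delta/\mu, & K=0,\\[2pt]
|K|^{-1/2}\arctan\big(\Delta\sqrt{|K|}/\mu\big), & K<0.
\end{cases}
\]
Algorithm~\ref{alg_main} has error at most $(\varrho^*+o(1))\sqrt d$ uniformly over $\Class(d,K)$. The lower bound holds on closed manifolds of constant curvature $-\kappa$ with large injectivity radius if $K\ge0$, and on the model sphere if $K<0$.
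\end{thm}
\begin{proof}
See Appendix~\ref{proof_minimax}.
\end{proof}

This is a comparison theorem for privacy in the spirit of Bishop--Gromov: under a given Ricci bound, constant curvature is asymptotically the hardest case. For $K=0$ it agrees with the Euclidean uncertainty principle for additive noise of \citet{dong2021}. In this limit, the upper bound could also be derived from the inequality of \citet{bgl2015}. That inequality does not reach the thresholds of Theorems~\ref{thm_threshold} and~\ref{thm_profile} in any fixed dimension, and it gives no pure DP guarantee.

\subsection{Individual Manifolds}

For a single manifold, define the \textbf{critical budget}
\[
\mu_c(\m)=\inf\{\mu>0:R(\m,\mu)<\infty\}.
\]
Its vanishing is equivalent to a condition that was introduced in the study of the coarse Baum--Connes conjecture.

\begin{definition}[\citealp{yu2000,higson2000}]
Let $N$ be a maximal $1$-separated subset of $\m$. We say that $\m$ has \textbf{property A} if, for all $r,\eta>0$, there are $S<\infty$ and probability measures $(\xi_z)_{z\in N}$ on $N$ with two properties. Each $\xi_z$ is supported within distance $S$ of $z$. Whenever $\dist(z,z')\le r$, the total variation distance between $\xi_z$ and $\xi_{z'}$ is at most $\eta$.
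\end{definition}

Under a Ricci lower bound, $N$ has bounded geometry by the Bishop--Gromov theorem, so this is the usual notion.

\begin{thm}[Manifolds with and without a Threshold]\label{thm_individual}
\leavevmode
\begin{enumerate}
\item[(i)] A manifold $\m\in\Class(d,K)$ has $\mu_c(\m)=0$ if and only if it has property A.
\item[(ii)] If $K>0$, then $\sup_{\m\in\Class(d,K)}\mu_c(\m)=\mu^*$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{proof_individual}.
\end{proof}

Part (ii) shows that the threshold does not come from asking for an error bound that is uniform over the class. For each $\mu<\mu^*$, there is a single manifold in $\Class(d,K)$ on which every $\mu$-GDP mechanism has infinite error.

\section{Examples}
\label{sec_examples}

\subsection{Hyperbolic Space}

In low dimensions the threshold is elementary:
\[
\mu^*=2\Phi^{-1}\Big(\frac12+\frac1\pi\arcsin\tanh\frac{b^*}2\Big)\quad(d=2),\qquad
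\mu^*=2\Phi^{-1}\Big(\frac1{1+e^{-b^*}}\Big)\quad(d=3).
\]
For $\kappa=\Delta=1$ these values are about $0.79$ and $1.23$. The dimension-free bound $\Delta\sqrt K$ gives $1$ and about $1.41$.

On hyperbolic space itself, the threshold applies to all isotropic noise, whatever its size.

\begin{prop}\label{prop_isotropic}
On the hyperbolic space of curvature $-\kappa$, suppose that each $P_x$ is invariant under rotations about $x$. If $P$ is $\mu$-GDP, then $\mu\ge\mu^*$. In particular, no choice of rate makes the Riemannian Gaussian mechanism $\mu$-GDP with $\mu<\mu^*$.
\end{prop}
\begin{proof}
See Appendix~\ref{proof_threshold}.
\end{proof}

Hyperbolic space nevertheless has property A, and so does the space of positive definite matrices with the affine-invariant metric. Indeed, both are quasi-isometric to finitely generated linear groups \citep{borel1963}, and such groups have property A \citep{ghw2005}. The recent proof that CAT(0) groups have property A \citep{catzero2026} extends this to the universal cover of any closed nonpositively curved manifold. By Theorem~\ref{thm_individual}, every budget is achievable with bounded error on these spaces. On hyperbolic space, going below $\mu^*$ is therefore possible, but only by giving up isotropy.

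\subsection{Sphere}

Rescaling the unit sphere $S^d$ by $\sqrt m$ gives the model space with $K=-1$. Suppose that the sensitivity on the unit sphere is $\Delta_0/\sqrt m$, with $\Delta_0$ fixed. Theorem~\ref{thm_minimax} then gives
\[
\lim_{d\to\infty}R(S^d,\mu)=\arctan(\Delta_0/\mu).
\]
The limit interpolates between the Euclidean error $\Delta_0/\mu$ at large budgets and the error $\pi/2$ of a uniform random guess at small budgets. Algorithm~\ref{alg_main} attains it without any Monte Carlo calibration.

\section{Conclusions and Future Directions}

We have found the exact range of GDP budgets that a lower Ricci bound supports, together with the limiting privacy profile. One explicitly calibrated mechanism covers this whole range and is asymptotically minimax in high dimension.

Several questions remain. In fixed dimension, we have not determined the rate at which $R_d(K,\mu)$ diverges as $\mu\downarrow\mu^*$. Inequality \eqref{eq_near} gives a lower bound of order $\log(1/(\mu-\mu^*))$, while \eqref{eq_utility2} gives an upper bound of order $1/(\mu-\mu^*)$. Our lower bounds concern mechanisms that perturb the summary, and they do not cover algorithms that make further use of the raw data. Our upper bounds concern exact Brownian motion, so a numerical implementation must also account for discretization. Finally, it would be interesting to have a geometric formula for $\mu_c(\m)$ on manifolds without property A.

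\newpage
\appendix
\section{Appendix}

\subsection{Theorem \ref{thm_gradient}}
\label{proof_gradient}

We begin with two properties of $\Psi$. It satisfies $\Psi''(z)=-m\tanh(z)\Psi'(z)$. Hence, for $z\ge0$,
\begin{equation}\label{eq_mills}
\Psi'(z)=\int_z^\infty m\tanh(s)\Psi'(s)\,ds\ \ge\ m\tanh(z)\,\big(1-\Psi(z)\big).
\end{equation}
By symmetry, $\Psi'(z)\ge m|\tanh z|\,\Psi(z)$ for $z\le0$.

\begin{proof}[Proof of Theorem \ref{thm_gradient}]
For $c\ge0$, the map $p\mapsto\Psi(\Psi^{-1}(p)+c)$ extends continuously to $[0,1]$, and \eqref{eq_gradient} is understood in this sense. We may therefore replace $g$ by $\eta+(1-2\eta)g$ and let $\eta\downarrow0$ at the end. So assume that $\eta\le g\le1-\eta$. Regard the delay $t$ as a variable and put
\[
u(t,x)=\int_0^\infty\lambda e^{-\lambda s}H_{t+s}g(x)\,ds,\qquad
v=\Psi^{-1}(u),\qquad w=|\nabla v|^2,\qquad \tau=\tanh v .
\]
Since $u(t,\cdot)=H_t\,u(0,\cdot)$, (F1) shows that $u$ is a smooth solution of $u_t=\Lap u$ for $t>0$, with values in $[\eta,1-\eta]$. It also shows that $w$ is bounded on $[t_0,\infty)\times\m$ for each $t_0>0$. It suffices to prove that $w\le L^2$, because \eqref{eq_gradient} then follows by integrating along a minimizing geodesic.

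\medskip\noindent\textbf{Step 1: the time derivative.}
The function $e^{-\lambda t}u(t,x)=\int_t^\infty\lambda e^{-\lambda s}H_sg(x)\,ds$ is nonincreasing in $t$. The same holds with $1-u$ and $1-g$ in place of $u$ and $g$. Hence
\[
-\lambda(1-u)\le u_t\le\lambda u .
\]
Now $v_t=u_t/\Psi'(v)$. Where $v\ge0$, use the lower bound on $u_t$ together with \eqref{eq_mills}. Where $v\le0$, use the upper bound together with the symmetric form of \eqref{eq_mills}. In both cases,
\begin{equation}\label{eq_time}
\tau\,v_t\ge-\lambda/m .
\end{equation}

\medskip\noindent\textbf{Step 2: the Hessian.}
Substituting $u=\Psi(v)$ in the heat equation gives
\begin{equation}\label{eq_v}
v_t=\Lap v-m\tau w .
\end{equation}
At a point where $w>0$, choose an orthonormal frame with $e_1=\nabla v/|\nabla v|$, and write $v_{ij}$ for the entries of the Hessian. Then $\langle\nabla w,\nabla v\rangle=2w\,v_{11}$. Put $A=\sum_{i=2}^dv_{ii}$, so that $A=v_t+m\tau w-v_{11}$ by \eqref{eq_v}. The Cauchy--Schwarz inequality and $(A-m\tau w)^2\ge0$ give
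\[
|\nabla^2v|^2\ge\frac{A^2}m\ge2\tau wA-m\tau^2w^2
=2w\,\tau v_t+m\tau^2w^2-\tau\langle\nabla w,\nabla v\rangle .
\]
By \eqref{eq_time}, it follows that
\begin{equation}\label{eq_hessian}
|\nabla^2v|^2\ge m\tau^2w^2-\frac{2\lambda}m\,w-\tau\langle\nabla w,\nabla v\rangle .
\end{equation}
This also holds where $w=0$, since the right side then vanishes.

\medskip\noindent\textbf{Step 3: Bochner's formula.}
Differentiating \eqref{eq_v}, and using $\nabla\tau=(1-\tau^2)\nabla v$, we get
\[
w_t=2\langle\nabla v,\nabla\Lap v\rangle-2m(1-\tau^2)w^2-2m\tau\langle\nabla v,\nabla w\rangle .
\]
Bochner's formula reads $\Lap w=2|\nabla^2v|^2+2\langle\nabla v,\nabla\Lap v\rangle+2\Ric(\nabla v,\nabla v)$. Subtract it, and apply \eqref{eq_hessian} and $\Ric\ge-K$. The two terms in $\tau^2w^2$ cancel, and we obtain
\begin{equation}\label{eq_w}
(\partial_t-\Lap-V\cdot\nabla)\,w\le2aw-2mw^2,\qquad V:=-2(m-1)\tau\nabla v .
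\end{equation}

\medskip\noindent\textbf{Step 4: the maximum principle.}
Let $W(t)=a/(m(1-e^{-2at}))$, or $W(t)=1/(2mt)$ if $a=0$. This function is positive, solves $W'=2aW-2mW^2$, and tends to $\infty$ as $t\downarrow0$. Fix $0<t_0<t_1$. On $(t_0,t_1]\times\m$, put
\[
F(t,x)=e^{-2at}\big(w(t,x)-W(t-t_0)\big).
\]
By \eqref{eq_w}, $(\partial_t-\Lap-V\cdot\nabla)F\le0$ wherever $F>0$.

The field $V$ is bounded on this region. Take $\zeta$ from (F2) and a constant $C>\sup|\Lap\zeta+V\cdot\nabla\zeta|$. For $\vartheta>0$, let $F_\vartheta=F-\vartheta(\zeta+Ct)$, and suppose that $F_\vartheta$ is positive somewhere. Since $w$ is bounded, $W(0+)=\infty$ and $\zeta$ is proper, $F_\vartheta$ attains a positive maximum in $(t_0,t_1]\times\m$. At that point $(\partial_t-\Lap-V\cdot\nabla)F_\vartheta\ge0$. But $F>0$ there, so
\[
(\partial_t-\Lap-V\cdot\nabla)F_\vartheta\le\vartheta\,(\Lap\zeta+V\cdot\nabla\zeta-C)<0,
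\]
a contradiction. Thus $F_\vartheta\le0$. Letting $\vartheta\downarrow0$ and then $t_0\downarrow0$ gives $w(t_1,\cdot)\le W(t_1)$ for every $t_1>0$. Since $W(t)=L^2$, the proof is complete.
\end{proof}

\subsection{Corollary \ref{coro_privacy}}
\label{proof_privacy}

\begin{lemma}\label{lem_concave}
The odd increasing function $\Lambda=\Phi^{-1}\circ\Psi$ is concave on $[0,\infty)$, and $\Lambda'(0)<\sqrt m$.
\end{lemma}
\begin{proof}
Take the logarithmic derivative of $\Phi'(\Lambda)\Lambda'=\Psi'$. This shows that $q:=\Lambda''/\Lambda'$ satisfies
\[
q=\Lambda\Lambda'-m\tanh z,\qquad q(0)=0,\qquad q'=(\Lambda')^2-m\sech^2z+\Lambda\Lambda'q .
\]
Suppose that $(z_0,z_1)$ is a maximal subinterval of $(0,\infty)$ on which $q>0$. Then $q(z_0)=0$ and $q'(z_0)\ge0$, so $\Lambda'(z_0)^2\ge m\sech^2z_0$. On this interval $\Lambda'$ increases and $\sech$ decreases, so $q'>0$ there. Hence $z_1=\infty$, and $\Lambda$ grows at least linearly. Then $1-\Psi(z)=\Phi(-\Lambda(z))$ decays faster than any exponential. This contradicts the fact that $1-\Psi(z)$ is of order $e^{-mz}$. So $q\le0$ on $[0,\infty)$.

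Finally, $\Lambda'(0)=\sqrt2\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$. This is the mean length of a standard Gaussian vector in $\R^m$, which is less than $\sqrt m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro_privacy}]
Let $\dist(x,x')\le\Delta$ and write $P_x(A)=\Psi(z)$. Theorem~\ref{thm_gradient} gives $P_{x'}(A)\le\Psi(z+b)$. The cases $z=\pm\infty$ are trivial, so take $z$ finite. Part (i) follows at once.

For (ii), note that $\Psi'(z)=-\int_{-\infty}^zm\tanh(s)\Psi'(s)\,ds\le m\Psi(z)$. Therefore $\Psi(z+b)\le e^{mb}\Psi(z)$.

For (iii), Lemma~\ref{lem_concave} shows that $\Lambda'$ is even and is nonincreasing on $[0,\infty)$. Hence
\[
\Lambda(z+b)-\Lambda(z)\le2\Lambda(b/2)=\mu\le\sqrt m\,b .
\]
So $P_x(A)=\Phi(\Lambda(z))$ and $P_{x'}(A)\le\Phi(\Lambda(z)+\mu)$. By \eqref{eq_deltamu}, the mechanism is $\mu$-GDP.
\end{proof}

\subsection{Theorem \ref{thm_utility}}
\label{proof_utility}

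The series in (F3) shows that $G$ is smooth and concave on $(-\pi^2,\infty)$ and tends to $-\infty$ at $-\pi^2$. Also $G(z)\le1+\sqrt{\max(z,0)}$. Consequently the equation
\begin{equation}\label{eq_ode}
y_m'=\frac2m+2G(Ky_m),\qquad y_m(0)=0,
\end{equation}
has a unique solution on $[0,\infty)$.

\begin{lemma}\label{lem_radial}
For Brownian motion on any $\m\in\Class(d,K)$,
\[
\E\,r_s^2\le m\,y_m(s)\le\big(\sqrt{2ds}+\sqrt{mK_+}\,s\big)^2 .
\]
\end{lemma}
\begin{proof}
By (F3) and It\^o's formula,
\[
d(r_s^2)\le2\sqrt2\,r_s\,d\beta_s+\big(2+2mG(\kappa r_s^2)\big)\,ds .
\]
The drift is at most $2d+2hr_s$, where $h=\sqrt{mK_+}$. Localization, Gronwall's lemma and the Burkholder--Davis--Gundy inequality therefore show that $\sup_{s\le s_1}r_s^2$ is integrable for each $s_1$. Hence the stochastic integral is a martingale and $Q(s)=\E r_s^2$ is continuous. By Jensen's inequality, for $s_1<s_2$,
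\[
Q(s_2)-Q(s_1)\le\int_{s_1}^{s_2}\big(2+2mG(\kappa Q(s))\big)\,ds .
\]
The function $my_m$ satisfies the corresponding equality, so ODE comparison gives $Q\le my_m$.

If $K\le0$, then $G\le1$ along the solution, so $my_m(s)\le2ds$. If $K>0$, the function $J(s)=(\sqrt{2ds}+hs)^2$ satisfies $J'\ge2d+2h\sqrt J\ge2+2mG(\kappa J)$. Comparison then gives $my_m\le J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_utility}]
Conditionally on $T$, Lemma~\ref{lem_radial} bounds the expected distance by $\sqrt{2dT}+\sqrt{mK_+}\,T$. Since $\E T=t+1/\lambda$, Jensen's inequality gives \eqref{eq_utility}.

In Algorithm~\ref{alg_main}, we have $K+\gamma=mb^2/\Delta^2>0$ and $a=K+2\gamma/(2+\sqrt m)<K+\gamma$. Thus $t$ is well defined and positive, and it solves $mL^2=K+\gamma$. Hence $L\Delta=b$, and Corollary~\ref{coro_privacy} gives $\mu$-GDP. The same corollary gives $\mu\le\sqrt m\,b$, which is the lower bound on $\gamma$ in \eqref{eq_utility2}.

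If $K\ge0$, then $a>0$. The inequality $x/(1-e^{-x})\le1+x$, valid for $x>0$, gives $K+\gamma\le a+1/(2t)$. So $t\le(1+2/\sqrt m)/(2\gamma)$. Since $1/\lambda=(1+2/\sqrt m)/(\sqrt m\,\gamma)$, we obtain
\[
t+\frac1\lambda\le\frac{(1+2/\sqrt m)^2}{2\gamma}.
\]
Substituting this in \eqref{eq_utility} proves \eqref{eq_utility2}.
\end{proof}

\subsection{Theorems \ref{thm_threshold} and \ref{thm_profile}}
\label{proof_threshold}

All our lower bounds rest on the following lemma. It says that an arbitrary mechanism on a closed space form behaves, on average, like isotropic noise on the model space. The exceptional set is needed only in Appendix~\ref{proof_individual}.

\begin{lemma}[Averaging]\label{lem_average}
Let $\m$ be a closed $d$-manifold of constant curvature $-\kappa$, and let $0<s<\rho<\inj\m$. Let $P$ be a mechanism that satisfies \eqref{eq_dp} whenever $\dist(x,x')\le s$ and $x$ lies outside a Borel set of relative volume at most $\eta$. Let $\nu$ be the law of $\dist(X,Y)$, where $X$ is uniform on $\m$ and $Y\sim P_X$.

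In the model space, take points $x_0,x_1$ at distance $s$. Let $h$ be a test that is invariant under all isometries fixing both points, and let $\bar h_i(r)$ be its average over the sphere of radius $r$ about $x_i$. Then
\begin{equation}\label{eq_average}
\int_{[0,\rho-s)}\bar h_1\,d\nu\le e^\varepsilon\int_{[0,\rho)}\bar h_0\,d\nu+\delta+\eta .
\end{equation}
\end{lemma}
\begin{proof}
For a unit tangent vector $\omega$ of $\m$, let $c_\omega$ be the geodesic with initial velocity $\omega$. Exponential coordinates give a Riemannian isometry $\iota_\omega$ from the open model ball $B(x_0,\rho)$ onto $B(c_\omega(0),\rho)$ that sends $x_1$ to $c_\omega(s)$. Define $g_\omega=h\circ\iota_\omega^{-1}$ on this ball, and $g_\omega=0$ outside it. By the invariance of $h$, the function $g_\omega$ does not depend on the choice of $\iota_\omega$, and it is jointly Borel in $\omega$ and its argument.

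Draw $\omega$ from the normalized Liouville measure. Apply \eqref{eq_dp} to $g_\omega$ when $c_\omega(0)$ is not exceptional, and use $g_\omega\le1$ otherwise. This gives
\[
\E\,P_{c_\omega(s)}g_\omega\le e^\varepsilon\,\E\,P_{c_\omega(0)}g_\omega+\delta+\eta .
\]

The point $x=c_\omega(0)$ is uniform on $\m$, and given $x$ the direction $\omega$ is uniform. Fix $y$ with $r=\dist(x,y)<\rho$. The value $g_\omega(y)$ depends only on $r$ and on the angle between $\omega$ and the geodesic from $x$ to $y$. Its average over $\omega$ is therefore $\bar h_0(r)$. Hence $\E P_{c_\omega(0)}g_\omega=\int_{[0,\rho)}\bar h_0\,d\nu$.

The geodesic flow preserves the Liouville measure. So $x'=c_\omega(s)$ is also uniform, and given $x'$ the direction $\dot c_\omega(s)$ is uniform. Fix $y$ with $r=\dist(x',y)<\rho-s$. The minimizing geodesic from $x'$ to $y$ stays in $B(c_\omega(0),\rho)$. It is thus the image under $\iota_\omega$ of a geodesic of length $r$ from $x_1$ that makes the same angle with the axis. The average of $g_\omega(y)$ over the direction is therefore $\bar h_1(r)$. Discarding all other $y$ gives $\E P_{c_\omega(s)}g_\omega\ge\int_{[0,\rho-s)}\bar h_1\,d\nu$.
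\end{proof}

We will use two kinds of tests on the model space. Both are built from a totally geodesic hypersurface $\Sigma$ orthogonal to the geodesic through $x_0$ and $x_1$, so both have the invariance required by the lemma.

\paragraph{Harmonic tests.}
Let $\kappa>0$, and let $\sigma$ be the signed distance to $\Sigma$, oriented to increase from $x_0$ to $x_1$. The metric is $d\sigma^2+\cosh^2(\sqrt\kappa\sigma)\,g_\Sigma$, so $\Lap\sigma=m\sqrt\kappa\tanh(\sqrt\kappa\sigma)$. Since $\Psi''=-m\tanh\cdot\,\Psi'$, the test $h=\Psi(\sqrt\kappa\sigma)$ is harmonic. Its spherical averages therefore equal its value at the center. Suppose that $\dist(x_0,x_1)=\Delta$. For any $z\in\R$, we can position $\Sigma$ so that
\begin{equation}\label{eq_harmonic}
\bar h_0\equiv\Psi(z),\qquad\bar h_1\equiv\Psi(z+b^*).
\end{equation}

\paragraph{Half-space tests.}
Let $\Sigma$ lie at distance $l>0$ from $x_0$, and let $h$ be the indicator of the closed half-space bounded by $\Sigma$ that does not contain $x_0$. The formula for a right triangle in constant curvature gives
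\begin{equation}\label{eq_halfspace}
\bar h_0(r)=\Pr\big(\theta_1\ge\tn_\kappa(l)/\tn_\kappa(r)\big),\qquad \bar h_0(0)=0 .
\end{equation}
On the sphere we use this only for $l,r<\pi/(2\sqrt{-\kappa})$.

\begin{proof}[Proof of Theorem \ref{thm_profile}]
(i) Since $\Psi$ is Lipschitz, $\delta^b(\varepsilon)$ is continuous in $b$. Under either hypothesis, there is thus some $b>b^*$ with $\delta^b(\varepsilon)\le\delta$ or $mb\le\varepsilon$. Run Algorithm~\ref{alg_main} from step 2 with this $b$. Then $\gamma>0$ and $L\Delta=b$, so Corollary~\ref{coro_privacy} and \eqref{eq_utility} give the claim.

(ii) We may assume that $\inj\m>\Delta$. Apply Lemma~\ref{lem_average} with $s=\Delta$ and the test \eqref{eq_harmonic}. Writing $q=\nu([\rho-\Delta,\infty))$, we get
\[
\Psi(z+b^*)-q\le(1-q)\Psi(z+b^*)\le e^\varepsilon\Psi(z)+\delta+\eta .
\]
Taking the supremum over $z$ yields
\begin{equation}\label{eq_tail}
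\nu\big([\rho-\Delta,\infty)\big)\ge\delta^{b^*}(\varepsilon)-\delta-\eta .
\end{equation}
Here $\eta=0$, and $\err(P)$ is at least the mean of $\nu$. Letting $\rho\uparrow\inj\m$ proves (ii).

Finally, $\Psi(z+b^*)/\Psi(z)\to e^{mb^*}$ as $z\to-\infty$. Hence $\delta^{b^*}(\varepsilon)>0$ for every $\varepsilon<mb^*$, which gives the statement about pure DP.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_threshold}]
If $\mu>\mu^*$, then $\gamma>0$ in Algorithm~\ref{alg_main}, and \eqref{eq_utility2} bounds $R_d(K,\mu)$.

Conversely, suppose that $R_d(K,\mu)<E<\infty$. Given $\rho>\Delta$, use (F4) to choose a closed manifold of curvature $-\kappa$ with injectivity radius greater than $\rho$. On it, choose a $\mu$-GDP mechanism with error at most $E$. Apply Lemma~\ref{lem_average} with
\[
s=\Delta,\qquad\varepsilon=\eta=0,\qquad\delta=\delta_\mu(0)=2\Phi(\mu/2)-1,
\]
and with the half-space test for the perpendicular bisector of $x_0$ and $x_1$. By \eqref{eq_halfspace} and reflection in the bisector, $\bar h_1=p$ and $\bar h_0=1-p$, where
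\[
p(r)=\Pr\big(\theta_1\le\tanh(b^*/2)\coth(\sqrt\kappa r)\big),\qquad p(0)=1 .
\]
The function $p$ is nonincreasing. By \eqref{eq_theta}, its limit at infinity is $p_\infty=\Psi(b^*/2)=\Phi(\mu^*/2)$. Moreover $p(r)>p_\infty$ for every finite $r$, because $\theta_1$ has positive density on $(-1,1)$.

The mean of $\nu$ is at most $E$, so \eqref{eq_average} and Markov's inequality give
\[
\int(2p-1)\,d\nu\le2\Phi(\mu/2)-1+\frac{E}{\rho-\Delta}.
\]
Markov's inequality also gives $\nu([0,2E])\ge1/2$. The left side is therefore at least $2p_\infty-1+\big(p(2E)-p_\infty\big)$. Letting $\rho\to\infty$, we conclude that
\begin{equation}\label{eq_near}
2\big(\Phi(\mu/2)-\Phi(\mu^*/2)\big)\ge p(2E)-p_\infty>0 .
\end{equation}
Hence $\mu>\mu^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_isotropic}]
Take the harmonic test \eqref{eq_harmonic} with $z=-b^*/2$. By rotation invariance, $P_{x_0}h=\Psi(-b^*/2)$ and $P_{x_1}h=\Psi(b^*/2)$. Inequality \eqref{eq_dp} at $\varepsilon=0$ then gives $2\Phi(\mu^*/2)-1\le2\Phi(\mu/2)-1$.
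\end{proof}

\subsection{Theorem \ref{thm_minimax}}
\label{proof_minimax}

\begin{proof}
In all three cases, $\varrho^*$ is the smallest positive solution of $\tn_K(\varrho^*)=\Delta/\mu$. Below, the expression $(1-e^{-2Ks})/K$ stands for $2s$ when $K=0$.

\medskip\noindent\textbf{Upper bound.}
Since $\sqrt m\,Z$ converges in law to $N(0,1)$, step 1 of Algorithm~\ref{alg_main} gives $\sqrt m\,b\to\mu$. Consequently
\[
\gamma\to\frac{\mu^2}{\Delta^2}-K>0,\qquad\lambda\to\infty,\qquad a\to K,\qquad t\to t^*,
\qquad\text{where}\quad\frac{1-e^{-2Kt^*}}K=\frac{\Delta^2}{\mu^2}.
\]
By continuous dependence on parameters, the solutions $y_m$ of \eqref{eq_ode} converge locally uniformly to the solution of $y'=2G(Ky)$ with $y(0)=0$. Differentiation shows that this solution is $\varrho(s)^2$, where
\[
\cosh(\sqrt K\varrho(s))=e^{Ks}\quad(K>0),\qquad\varrho(s)^2=2s\quad(K=0),\qquad\cos(\sqrt{-K}\varrho(s))=e^{Ks}\quad(K<0).
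\]
In each case $\tn_K(\varrho(s))^2=(1-e^{-2Ks})/K$, so $\varrho(t^*)=\varrho^*$.

Realize the stopping times as $T=t+\mathcal E/\lambda$ for a single standard exponential variable $\mathcal E$. Then $T\to t^*$ almost surely. Lemma~\ref{lem_radial} gives $y_m(s)\le(2\sqrt s+\sqrt{K_+}\,s)^2$ for every $m\ge1$, so dominated convergence applies. Using Lemma~\ref{lem_radial} once more, we get
\[
\sup_{\m\in\Class(d,K)}\frac{\err(P)^2}{m}\le\E\,y_m(T)\longrightarrow(\varrho^*)^2 .
\]

\medskip\noindent\textbf{Lower bound.}
Fix $0<\varrho_0<\varrho^*$ and an integer $n\ge1$. Put
\[
\alpha=\Delta/\tn_K(\varrho_0)>\mu,\qquad\rho=\varrho_0\sqrt m,\qquad s=n\Delta,
\]
and take $d$ large enough that $s<\rho$. If $K\ge0$, let $\m$ be a closed manifold of curvature $-\kappa$ with $\inj\m>\varrho^*\sqrt m$. If $K<0$, let $\m$ be the model sphere. In that case $\rho<\pi/(2\sqrt{-\kappa})$, because $\varrho^*<\pi/(2\sqrt{-K})$.

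Let $P$ be any $\mu$-GDP mechanism on $\m$. By group privacy, Lemma~\ref{lem_average} applies with $\eta=0$ and
\[
\varepsilon=n^2\mu(\alpha-\mu/2),\qquad
\delta=\delta_{n\mu}(\varepsilon)=\Phi\big(-n(\alpha-\mu)\big)-e^\varepsilon\Phi(-n\alpha).
\]
Use the half-space test whose boundary passes through $x_1$. Then $\bar h_1\ge1/2$ on $[0,\rho-s)$. By \eqref{eq_halfspace}, for $r<\rho$,
\[
\bar h_0(r)\le\Pr\Big(\theta_1\ge\frac{\tn_\kappa(s)}{\tn_\kappa(\rho)}\Big)
=\Pr\Big(\sqrt m\,\theta_1\ge\frac{\tn_\kappa(s)}{\tn_K(\varrho_0)}\Big).
\]
As $d\to\infty$, we have $\kappa\to0$ and $\tn_\kappa(s)\to n\Delta$, so the right side tends to $\Phi(-n\alpha)$. Since $\varepsilon$ does not depend on $d$, inequality \eqref{eq_average} becomes
\[
\tfrac12\,\nu\big([0,\rho-s)\big)\le\Phi\big(-n(\alpha-\mu)\big)+o(1),
\]
uniformly in $P$. Because $\err(P)\ge(\rho-s)\,\nu([\rho-s,\infty))$, it follows that
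\[
\liminf_{d\to\infty}\frac{R(\m,\mu)}{\sqrt d}\ge\varrho_0\Big(1-2\Phi\big(-n(\alpha-\mu)\big)\Big).
\]
Let $n\to\infty$ and then $\varrho_0\uparrow\varrho^*$.
\end{proof}

\subsection{Theorem \ref{thm_individual}}
\label{proof_individual}

\begin{proof}[Proof of (i)]
Fix a Borel map $\pi:\m\to N$ with $\dist(x,\pi(x))\le1$ for all $x$.

Suppose that $\mu_c(\m)=0$, and let $r,\eta>0$. Choose $\mu>0$ so small that $\lceil r/\Delta\rceil\,\delta_\mu(0)\le\eta/3$. Take a $\mu$-GDP mechanism $P$ with $\err(P)<E<\infty$. For $z\in N$, draw $Y\sim P_z$, and let $\xi_z$ be the law of the point that equals $\pi(Y)$ if $\dist(z,Y)\le3E/\eta$ and equals $z$ otherwise. This law is supported within distance $3E/\eta+1$ of $z$. By Markov's inequality, it is within $\eta/3$ of the law of $\pi(Y)$ in total variation. If $\dist(z,z')\le r$, subdividing a geodesic shows that $P_z$ and $P_{z'}$ are within $\eta/3$. So $\xi_z$ and $\xi_{z'}$ are within $\eta$, which is property A.

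Conversely, suppose that $\m$ has property A, and let $\mu>0$. Let $P^0$ be the delayed Brownian mechanism with $t=\lambda=1$. By Corollary~\ref{coro_privacy} and \eqref{eq_utility}, it is $\varepsilon_0$-DP for some finite $\varepsilon_0$ and has error less than some finite $E$. Put $\eta=\delta_\mu(\varepsilon_0)/4>0$ and $r=E/\eta+\Delta+2$, and take $S$ and $(\xi_z)$ from property A. Define $P$ as follows: on input $x$, draw $Y\sim P^0_x$ and release a sample from $\xi_{\pi(Y)}$. This mechanism has error at most $E+1+S$, and it is $\varepsilon_0$-DP by post-processing.

Let $\dist(x,x')\le\Delta$. For either of the inputs $x$ and $x'$, we have $\dist(\pi(Y),\pi(x))\le r$ with probability at least $1-\eta$. So both $P_x$ and $P_{x'}$ are within $2\eta$ of $\xi_{\pi(x)}$ in total variation, and $P$ is $(0,\delta_\mu(\varepsilon_0))$-DP. Since $\delta_\mu$ is decreasing, this gives $(\varepsilon,\delta_\mu(\varepsilon))$-DP for $\varepsilon\le\varepsilon_0$. For $\varepsilon\ge\varepsilon_0$, the same conclusion follows from $\varepsilon_0$-DP. Hence $P$ is $\mu$-GDP.
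\end{proof}

\begin{proof}[Proof of (ii)]
Theorem~\ref{thm_threshold} gives $\mu_c(\m)\le\mu^*$ for every $\m\in\Class(d,K)$. Now fix $0<\mu<\mu^*$. We construct a manifold $\m\in\Class(d,K)$ with $R(\m,\mu)=\infty$. Since $\delta^b(0)=2\Psi(b/2)-1$ is continuous in $b$, there is $\kappa'\in(0,\kappa)$ such that
\[
c:=\delta^{\Delta\sqrt{\kappa'}}(0)-\delta_\mu(0)>0 .
\]
Rescale all lengths, including $\Delta$, so that $\kappa'=1<\kappa$.

\medskip\noindent\textbf{The manifold.}
Fix a smooth function $\chi:\R\to[-1,1]$ that equals $1$ on $(-\infty,0]$ and $-1$ on $[1,\infty)$. For large $r_0$, put
\[
\phi(r)=\tfrac12\big(e^r+\chi(r-r_0)e^{-r}\big).
\]
Then $\phi=\cosh$ on $[0,r_0]$ and $\phi=\sinh$ on $[r_0+1,\infty)$. Define a \emph{neck} to be $[-r_0-2,r_0+2]\times S^{m}$ with the smooth metric $dr^2+\phi(|r|)^2g_{S^m}$. Its sectional curvatures are at least
\[
\min\Big\{-\frac{\phi''}\phi,\ \frac{1-(\phi')^2}{\phi^2}\Big\}\ \ge\ -1-O(e^{-2r_0}).
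\]
Fix $r_0$ so large that this is at least $-\kappa$. The two ends of the neck, where $|r|\ge r_0+1$, are hyperbolic annuli.

By (F4), choose closed hyperbolic manifolds $\m_j$, $j\in\mathbb Z$, with $\inj\m_j>2r_0+5+|j|$. In each, choose two points $o_j,o_j'$ at distance $2r_0+5$, and remove the balls of radius $r_0+1$ about them. Join $\m_j$ to $\m_{j+1}$ by a neck, identifying its ends with the annuli about $o_j'$ and $o_{j+1}$. The resulting manifold $\m$ is connected and has sectional curvature at least $-\kappa$. It is complete, because a bounded set meets only finitely many of the compact pieces. Thus $\m\in\Class(d,K)$.

\medskip\noindent\textbf{The lower bound.}
Suppose that $P$ is a $\mu$-GDP mechanism on $\m$ with error at most $E<\infty$. Fix $\rho>\Delta$, and take $j$ so large that $\inj\m_j>\rho$. Let $U_j\subset\m_j$ be the set of points within distance $\rho+r_0+2$ of $o_j$ or $o_j'$, and let $\eta_j$ be its relative volume. The volume of $U_j$ is bounded independently of $j$, while that of $\m_j$ tends to infinity. So $\eta_j\to0$ as $j\to\infty$. For $x\notin U_j$, the ball $B(x,\rho)$ and the distances from $x$ within it are the same in $\m_j$ and in $\m$.

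Define a mechanism $P^j$ on $\m_j$ as follows. If the input $x$ lies in the part of $\m_j$ that was kept in $\m$, draw $Y\sim P_x$, and release $Y$ if it also lies in that part. In all other cases release $o_j$. By post-processing, $P^j$ satisfies \eqref{eq_dp} with $\varepsilon=0$ and $\delta=\delta_\mu(0)$ whenever $x\notin U_j$ and $\dist(x,x')\le\Delta$ in $\m_j$.

Let $\nu_j$ be the distance law of $P^j$ defined in Lemma~\ref{lem_average}. Inequality \eqref{eq_tail}, applied in curvature $-1$, gives
\[
\nu_j\big([\rho-\Delta,\infty)\big)\ge c-\eta_j .
\]
On the other hand, Markov's inequality for $P$, applied at inputs outside $U_j$, gives
\[
\nu_j\big([\rho-\Delta,\infty)\big)\le\frac{E}{\rho-\Delta}+\eta_j .
\]
Letting $j\to\infty$ and then $\rho\to\infty$ yields $c\le0$, a contradiction. Hence $R(\m,\mu)=\infty$, and so $\mu_c(\m)\ge\mu$.
\end{proof}

\end{document}
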